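# Tightening a Local LP Relaxation Past Its M Best Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference is commonly solved by tightening an LP relaxation until it becomes exact. Lindgren, Dimakis, and Klivans showed that *branching* finds the optimum efficiently when it lies among polynomially many best vertices of the relaxation. We prove that the same condition makes *tightening* succeed.

Consider a graphical model with $m$ factors on at most $k$ variables each and arbitrary real potentials. We show that level $O(k\log^2 M\log m)$ of the Sherali–Adams hierarchy is either exact or has value at least the cost of the $(M+1)$-th best vertex of the local polytope. For bounded $k$, level $O(\log^3 n)$ is therefore exact on every $n$-variable model in which only polynomially many fractional vertices beat the optimum. The same holds for 0-1 programs with boundedly many variables per constraint. It fails if one constraint is dense, and level $\Omega(\log M)$ can be necessary.

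Because this relaxation does not depend on the objective, we also obtain quasi-polynomial guarantees for learning, and for sums of such models that share a minimizer.

## 1 Introduction

Take an LP relaxation $\{\min c^Tx : x\in P\}$ of a 0-1 program and sort the vertices of $P$ by cost. The relaxation is exact when no fractional vertex is cheaper than the best integral one. Tightening removes fractional vertices from the top of this list. In this paper we ask how far down the list a given amount of tightening must reach.

Adding consistency constraints on small clusters of variables solves many MAP problems in practice [16], and explaining this is a well-known open problem [13]. Lindgren, Dimakis, and Klivans [11, 12] proposed a condition for tractability: only polynomially many fractional vertices, called *confounding*, are cheaper than the integral optimum. Their proof analyzes branching, which never creates a vertex. As they point out, it does not apply to cutting planes, since a cut can create new confounding vertices.

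**Our results:** We show that their condition does control tightening, provided that the constraints are local.

**Upper Bounds:** For a model with $m$ factors of size at most $k$, level $O(k\log^2M\log m)$ of the Sherali–Adams hierarchy [15] passes the $M$ best vertices of the local polytope, unless it reaches the integral optimum first (Theorem 5). No assumption is made on the graph, the finite alphabets, or the signs and magnitudes of the potentials. Hard constraints are allowed, so the result covers LP decoding of LDPC codes [5].

The reason is structural. Any $M$ confounding vertices of such a relaxation, if they are all of its confounding vertices, can be eliminated by a branching tree of *polylogarithmic depth* in $M$ and $m$ (Theorem 4). The argument of [11] bounds the size of the tree, and allows its depth to be as large as $M$.

For a single instance with few confounding vertices, branching remains faster than solving the full lifted LP. The advantage of the lifted LP is that it serves all objectives at once. It therefore solves sums of such models with a common minimizer, which can have exponentially many confounding vertices (Corollary 7). It also lets us fit a model to data assuming only that *some* parameter vector satisfies the condition (Corollary 8).

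The vertex-counting condition originates with Dimakis, Gohari, and Wainwright [4], who used it for expander codes. Angulo et al. [1] construct extended formulations that remove a given list of vertices. For general polytopes their size bound is exponential in the length of the list. Known conditions for the exactness of Sherali–Adams restrict the treewidth [18], the sign structure [19], or the language of cost functions [17].

The work closest to our method relates branching trees to lifted relaxations. The passage from shallow trees to low levels by conditioning is standard; see [3, 8] for related results. If a bound on the objective is added as a constraint, then the size-to-rank argument for tree-like proofs [2] also applies. The resulting relaxation, however, depends on the objective and its optimal value. Our strategy of finding a frequently occurring block follows Fredman and Khachiyan [6]. The new step is the proof that such a block exists, which uses a two-player game to produce further confounding vertices from known ones.

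**Lower Bounds:** Two classical examples show that locality cannot be dropped and that level $\Omega(\log M)$ can be necessary. We do not determine the exact order between $\log M$ and $\log^2M\log m$.

## 2 Definitions and Setup

Throughout, $P\subseteq[0,1]^N$ is a polytope containing an integral point, and $\mathrm{OPT}$ is the least cost of such a point. We take $M,m\ge2$.

**Definition.** Sets $B_1,\dots,B_m$ covering $\{1,\dots,N\}$ are *blocks* for $P$ if there are polytopes $Q_B\subseteq[0,1]^B$ such that
$$P=\{x : x_B\in Q_B\text{ for every block }B\}.$$

We use this definition in two settings.

*Graphical models.* There are $n$ variables with at most $q$ labels each. There are $m$ factor scopes, including the singletons, each of size at most $k$. A point of the *local polytope* gives every scope $S$ a distribution $\mu_S$ on its allowed assignments, consistent with the singleton distributions. Consistency between other nested scopes may also be required. The block of $S$ consists of the tables $\mu_T$ for scopes $T\subseteq S$. Fixing this block to an integral value is the same as fixing the variables of $S$.

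For $r\ge k$, the *level-$r$ Sherali–Adams relaxation* $L_r$ has a distribution on every set of at most $r$ variables. These distributions agree on common subsets, and the tables of the scopes form a point of $P$.

*Sparse programs.* Here $P=\{x: Ax\le b,\ 0\le x\le1\}$, and each row of $A$ has at most $k$ nonzero entries. The blocks are the row supports and the singletons, and we put $q=2$. To obtain $L_r$, multiply each inequality by every product of at most $r$ factors $x_i$ or $1-x_i$, replace $x_i^2$ by $x_i$, and linearize.

**Definition.** A set $W$ of vertices of $P$ is a *prefix* if all its members cost at most $\mathrm{OPT}$, and it contains every vertex that costs no more than one of its members.

The confounding vertices, those with $c^Tv<\mathrm{OPT}$, form a prefix. So do the vertices with $c^Tv\le\mathrm{OPT}$.

As in [12], we need not distinguish vertices that differ only in their fractional values. The *pattern* of $x$ records $x_B$ for every block on which $x$ is integral, and the symbol $*$ for every other block. In a graphical model, it is determined by which variables are integral and what their labels are. A set of $M$ vertices has at most $M$ patterns.

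A *branching tree* has a face of $P$ at each node and $P$ at the root. An internal node queries a block $B$. For every integral point $a$ of $Q_B$ it has a child, possibly empty, obtained by adding the constraint $x_B=a$. Whether a vertex of $P$ belongs to a node depends only on its pattern.

## 3 Limits of Tightening

We first show what a positive result must assume and what it can achieve. The first example is standard in the study of lift-and-project methods [9, 10]. The second uses the knapsack moments of Grigoriev [7].

**Theorem 1.** *Tightening is limited in the following ways.*

- *There is a program on $n$ variables with one dense constraint and $n$ confounding vertices for which no level below $n$ is exact.*
- *For every odd $h\ge3$, there is a binary pairwise model with at most $M=3^h$ confounding patterns for which level $(h+1)/2$ is not exact.*

*Proof.* For the first claim, minimize $\sum_i x_i$ subject to $\sum_i x_i\ge1/2$. Then $\mathrm{OPT}=1$, and the confounding vertices are the points $e_i/2$. For $r<n$, take the moments of the distribution that gives each $e_i$ probability $\alpha=1/(2n-r)$ and gives $0$ the remaining probability.

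Only the point $0$ violates the constraint. It therefore suffices to check the multipliers $\prod_{j\in J}(1-x_j)$ with $|J|\le r$. These require $(n-|J|)\alpha\ge1-n\alpha$, which holds. The objective value is $n\alpha<1$.

For the second claim, minimize $(\sum_{i=1}^h x_i-h/2)^2$, so that $\mathrm{OPT}=1/4$. Give a partial assignment with $a$ ones and $b$ zeros the probability
$$\frac{(h/2)_a\,(h/2)_b}{(h)_{a+b}},$$
where $(y)_a$ is the falling factorial. These numbers are consistent under marginalization, and they are positive when $a+b\le(h+1)/2$. They give $\sum_i x_i$ mean $h/2$ and second moment $h^2/4$. The objective value is therefore $0$. ∎

The first example has a branching tree of linear size. A bound on tree size alone therefore cannot give the result we want.

## 4 Finding a Shallow Branching Tree

The coordinate branching algorithm of [11] queries a fractional coordinate of the current best vertex. Algorithm 1 instead keeps a list of the vertices it has seen, and queries a block that reduces this list in every child.

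**Algorithm 1** Balanced Block Branching

> Input: an LP $\{\min c^Tx:x\in P\}$ with its blocks; a threshold $\gamma\le\mathrm{OPT}$
>
> 1. Set $\mathcal L\leftarrow\emptyset$.
> 2. Build a tree from the root. At every node containing a member of $\mathcal L$, query a block that minimizes the largest number of members of $\mathcal L$ in a child.
> 3. Find an optimal vertex of every nonempty leaf.
> 4. If one of them costs less than $\gamma$, add it to $\mathcal L$ and return to step 2. Otherwise output the tree.

We must show that step 2 always has a good block to query. If it had none, the listed vertices would nearly agree with one integral point $z$, and would differ from it in largely different places. We show that such vertices can be combined to produce too many other cheap vertices.

Fix an integral point $z\in P$. A point $x$ *touches* a block $B$ if $x_B\ne z_B$. Given vertices $v_1,\dots,v_t$, a set of indices $I$ *covers* $x$ if every block touched by $x$ is touched by some $v_i$ with $i\in I$.

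To combine the $v_i$, we move from $z$ through a weighted average of them until we reach the boundary of $P$. We then take the cheapest vertex of the face we have reached. With arbitrary weights, this might just return one of the $v_i$. We choose the weights by an equilibrium, which forces the result to depend on many of them.

**Lemma 2.** *Let $W$ be a prefix and let $z\in P$ be integral. Let $v_1,\dots,v_t$ be fractional members of $W$, with repetitions allowed. Suppose that every block is touched by $v_i$ for at most $\Delta$ indices $i$. Then there are $w\in W$ and a set $I$ covering $w$ such that every subset of $I$ that covers $w$ has at least $t/\Delta$ elements.*

*Proof.* Describe $P$ by the inequalities of the polytopes $Q_B$, writing equations as pairs of inequalities. Normalize the inequalities that are slack at $z$ as
$$a_j^T(x-z)\le1,\qquad j\in J,$$
and let $B(j)$ be the block to which inequality $j$ belongs. The set $J$ is nonempty, since $P$ is bounded and contains more than one point.

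Put $U_{ij}=1$ if $v_i$ touches $B(j)$, and $U_{ij}=0$ otherwise. Consider the following game.

- The first player chooses $i\in\{1,\dots,t\}$ and minimizes $U_{ij}$.
- The second player chooses $j\in J$ and maximizes $a_j^T(v_i-z)$.

By Nash's theorem [14], there are mixed strategies $\lambda$ and $\pi$, each supported on best responses to the other. Define
$$I=\operatorname{supp}\lambda,\qquad d=\sum_i\lambda_i(v_i-z),\qquad \beta=\max_{j\in J}a_j^Td.$$

*The new vertex.* We have $d\ne0$, because $z$ is a vertex of the cube and no $v_i$ equals $z$. The inequalities that are tight at $z$ hold along the entire ray from $z$ in direction $d$. Since $P$ is bounded, it follows that $\beta>0$. Since $z+d\in P$, we also have $\beta\le1$. Thus
$$y=z+d/\beta$$
belongs to $P$. Every inequality in the support of $\pi$ attains the maximum $\beta$, so it is tight at $y$.

Let $w$ be a cheapest vertex of the smallest face containing $y$. Since $c^Tv_i\le\mathrm{OPT}\le c^Tz$, we have $c^Td\le0$. Hence
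$$c^Tw\le c^Ty\le c^T(z+d)\le\max_i c^Tv_i,$$
and so $w\in W$.

*The set $I$ covers $w$.* Suppose that no $v_i$ with $i\in I$ touches $B$. Then $y_B=z_B$ is integral. The bounds $0\le x\le1$ that are tight at $y$ remain tight on its smallest face, so $w_B=z_B$.

*No small subset covers $w$.* Each $j\in\operatorname{supp}\pi$ is tight at $w$ and slack at $z$. Therefore $w$ touches $B(j)$. Each $i\in I$ is a best response to $\pi$, so it does at least as well as a uniformly random index:
$$\sum_j\pi_jU_{ij}\le\frac1t\sum_j\pi_j\sum_{\ell=1}^tU_{\ell j}\le\frac\Delta t.$$
If $I'\subseteq I$ covers $w$, then
$$1\le\sum_j\pi_j\sum_{i\in I'}U_{ij}\le|I'|\,\frac\Delta t. \qquad ∎$$

A fixed vertex is unlikely to play the role of $w$ for a random sample of $v_i$ that rarely overlap. Comparing this with Lemma 2 gives the block we need. Set
$$s=\lceil\log_2(4M)\rceil,\qquad \Delta=\lceil\log_2(4m)\rceil,\qquad t=s\Delta,\qquad \eta=\frac1{2t}.$$

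**Lemma 3.** *Let $W$ be a prefix with at most $M$ patterns, and let $\mathcal L$ be any nonempty set of fractional members of $W$. There is a block on which no integral value is shared by more than $(1-\eta)|\mathcal L|$ members of $\mathcal L$.*

*Proof.* Suppose that every block $B$ has an integral value $z_B$ shared by more than $(1-\eta)|\mathcal L|$ members. Since $\eta<1/2$, any two of these values occur together in some member of $\mathcal L$. They therefore agree on common coordinates and define an integral vector $z$. Each $z_B$ lies in $Q_B$, so $z\in P$.

Draw $v_1,\dots,v_t$ independently and uniformly from $\mathcal L$. Each draw touches any given block with probability less than $\eta$. The probability that some block is touched by at least $\Delta$ draws is at most
$$m\binom t\Delta\eta^\Delta\le m2^{-\Delta}\le\frac14. \tag{1}$$

For $w\in W$, let $E_w$ be the event that some index set covers $w$ while none of its subsets of size less than $s$ does. This event depends on $w$ only through its pattern.

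Fix an order on the blocks, and suppose that $E_w$ occurs with index set $I$. Repeatedly take the first block that is touched by $w$ but by none of the draws chosen so far, and choose an index in $I$ whose draw touches it. This process lasts at least $s$ steps. It gives distinct indices $i_1,\dots,i_s$ such that $v_{i_\ell}$ touches a block determined by $w$ and $v_{i_1},\dots,v_{i_{\ell-1}}$.

For a fixed sequence of distinct indices, independence bounds the probability of this by $\eta^s$. There are at most $t^s$ sequences and at most $M$ patterns. Consequently
$$\Pr\Big[\bigcup_{w\in W}E_w\Big]\le M(t\eta)^s=M2^{-s}\le\frac14. \tag{2}$$

Some sample avoids the events in both (1) and (2). Since $t/\Delta=s$, Lemma 2 shows that some $E_w$ occurs for this sample. This is a contradiction. ∎

Applying Lemma 3 at every node gives the following theorem.

**Theorem 4.** *Let $P$ have $m$ blocks, and let $W$ be a prefix with at most $M$ patterns. There is a branching tree of depth at most*
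$$D=\lfloor2t\ln M\rfloor+1=O(\log^2M\log m)$$
*whose leaves contain no fractional member of $W$. It has at most $MD$ internal nodes.*

*For a graphical model or sparse program with $W=\{v:c^Tv<\gamma\}$, Algorithm 1 finds such a tree with $O(M^2Dq^k)$ calls to an LP solver.*

*Proof.* Let $\mathcal L$ be any set of at most $M$ fractional members of $W$, and build the tree of step 2. By Lemma 3, every child retains at most a $1-\eta$ fraction of its parent's members of $\mathcal L$. Since $M(1-\eta)^D<1$, the depth is at most $D$. Nodes at the same depth are disjoint, so each depth has at most $M$ internal nodes. Taking one representative of each fractional pattern of $W$ proves the first claim.

In Algorithm 1, a vertex found at a leaf has a pattern different from every pattern in $\mathcal L$. There are therefore at most $M+1$ passes. Each pass solves at most $MDq^k$ linear programs. ∎

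## 5 Passing the M Best Vertices

A point of the Sherali–Adams relaxation can be conditioned along every shallow tree. The relaxation therefore benefits from Theorem 4 without knowing the tree or the objective.

**Theorem 5.** *Consider a graphical model or sparse program with parameters $k$ and $m$, and an arbitrary real objective. Let*
$$r=k(D+1)=O(k\log^2M\log m).$$

1. *If a prefix $W$ has at most $M$ patterns, then every point of $L_r$ projects to a convex combination of vertices of $P$, none of which is a fractional member of $W$.*
2. *If $v^{(1)},v^{(2)},\dots$ are the vertices of $P$ in order of cost, then*
$$\min_{L_r}c^Tx\ \ge\ \min\{\mathrm{OPT},\ c^Tv^{(M+1)}\}.$$
*The second term is omitted if $P$ has at most $M$ vertices.*
3. *If the confounding vertices have at most $M$ patterns, then $L_r$ has value $\mathrm{OPT}$.*

*Proof.* Take the tree of Theorem 4 and a point of $L_r$ with projection $x$. A node $u$ specifies an assignment to at most $kD$ variables. Let $p_u$ be the probability of this assignment, with $p_u=0$ if it is contradictory. When $p_u>0$, let $x^u$ be the vector of marginals conditioned on it.

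We have $x^u\in P$. For a graphical model, each conditional table is computed from a distribution on at most $kD+k=r$ variables, and these distributions are consistent. For a sparse program, the lifted inequalities say precisely that the conditional vector satisfies the original inequalities. Since $x^u$ agrees with the assignment, it lies in the face at $u$.

At an internal node, $p_u$ is the sum of the probabilities of its children, and $p_ux^u$ is the corresponding weighted sum of their conditional vectors. Hence
$$x=\sum_{\text{leaves }u:\ p_u>0}p_ux^u,\qquad\sum_{\text{leaves }u}p_u=1.$$
Each leaf is a face of $P$ containing no fractional member of $W$. This proves the first claim.

For the second claim, take $W$ to be the vertices strictly cheaper than the stated bound. There are at most $M$ of them, and all are fractional. For the third, take $W$ to be the confounding vertices. ∎

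For bounded $k$ we have $\log m=O(\log n)$, so polynomially many confounding vertices imply exactness at level $O(\log^3n)$. For a given graphical model and objective, the proof uses only $O(mMD)$ clusters. Each consists of the variables queried on a path together with one scope. The theorem can also be applied to a model that has already been tightened, by treating its clusters as scopes.

If an additive error is acceptable, a simpler argument replaces $\log M\log m$ by the logarithm of the required precision.

**Theorem 6.** *In the setting of Theorem 5, suppose that there are at most $M$ confounding patterns, and put $g=\mathrm{OPT}-\min_Pc^Tx$. For $0<\varepsilon<g$, level $O(k\log M\,\lceil\log_2(g/\varepsilon)\rceil)$ has value at least $\mathrm{OPT}-\varepsilon$.*

*Proof.* Consider a node whose points all cost at least $\mathrm{OPT}-\delta$, where $\delta>0$. Among its vertices of cost less than $\mathrm{OPT}-\delta/2$, choose one for each pattern. Assume that this list is nonempty, and let $\bar x$ be its average.

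Suppose that every block has an integral value shared by at least two thirds of the list. As in Lemma 3, these values define an integral point $z$ of the node. For each block we can write
$$\bar x_B=(1-p_B)z_B+p_By_B,\qquad p_B\le\tfrac13,\quad y_B\in Q_B.$$
Thus $z+3(\bar x-z)$ satisfies all the block constraints, and it keeps the values fixed at the node. Its cost is
$$3c^T\bar x-2c^Tz<\mathrm{OPT}-\tfrac32\delta,$$
a contradiction.

Some query therefore leaves fewer than two thirds of these patterns in each child. After $O(\log M)$ queries, all remaining points cost at least $\mathrm{OPT}-\delta/2$. Starting from $\delta=g$, repeat this $\lceil\log_2(g/\varepsilon)\rceil$ times, and then condition along the tree as in Theorem 5. ∎

The condition of [11] is not preserved when models are added. For example, consider $n/3$ disjoint triangles with binary labels and a unit cost for each monochromatic edge. Each triangle has one confounding pattern, while their sum has at least $2^{n/3}-1$. Exactness of a fixed relaxation is preserved whenever the summands share a minimizer. The summands may overlap arbitrarily and need not be known to the solver.

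**Corollary 7.** *Let $E=\sum_jE_j$. Suppose that each $E_j$ is the energy of a model on a subset of the variables, with finite potentials, at most $m$ scopes of size at most $k$, and at most $M$ confounding patterns in its own local polytope. If one assignment minimizes every $E_j$, then the level $r$ of Theorem 5 is exact for $E$.*

*Proof.* A point of $L_r$ defines a linear expectation on sums of functions of at most $r$ variables. This is well defined: after fixing a reference label for each variable, such a sum has a unique expansion in products of indicators of the other labels, and consistent tables assign the same value to each product.

By Theorem 5, the expectation of $E_j$ is at least $\min E_j$. Summing gives the lower bound $\sum_j\min E_j=\min E$. ∎

Finally, consider learning a model from labeled examples. Even if the target parameters have few confounding vertices, the parameters encountered during training may have exponentially many. The running time bound of [11] then does not apply during training. With Theorem 5, the assumption is needed only at the target.

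**Corollary 8.** *Suppose that we are given $T$ graphical models with parameters at most $n,q,k,m$, and a labeling $x^j$ for each. Let their potentials be given rational linear functions of $\theta\in\mathbb R^d$. Assume that for some $\theta^*$, each $x^j$ is the unique MAP assignment of its model, and the vertices costing no more than $x^j$ have at most $M$ patterns.*

*Then one LP with $\mathrm{poly}(T,d)\,(nq)^{O(r)}$ variables and constraints finds a $\theta$ for which, in every model $j$, all optimal points of $L_r$ project to $x^j$. Here $r$ is the level in Theorem 5.*

*Proof.* Let $c_j(\theta)$ be the cost vector of model $j$, and identify $x^j$ with its integral vertex. Let $H_j(\mu)=\sum_i(1-\mu_i(x^j_i))$ be the expected Hamming distance from $x^j$.

Apply Theorem 5 at $\theta^*$ to the prefix of vertices costing no more than $x^j$. Every point of $L_r$ projects to a convex combination of $x^j$ and strictly more expensive vertices. There are finitely many vertices, so a sufficiently large multiple of $\theta^*$ satisfies
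$$\min_{\mu\in L_r}\Big[c_j(\theta)^T(\mu-x^j)-H_j(\mu)\Big]\ge0\qquad(j=1,\dots,T).$$
By LP duality, these conditions form a linear system of the stated size in $\theta$ and the dual variables. For any solution, every optimal point of $L_r$ in model $j$ has $H_j(\mu)=0$, and so projects to $x^j$. ∎
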